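\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\LUC}{\mathrm{LUC}_b}
\newcommand{\nB}{\nabla^{B}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
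\newtheorem{hypothesis}[theorem]{Hypothesis}

\title[A Nagumo Condition for Stationary HJB Equations]{A Sharp Nagumo Condition for Stationary Hamilton--Jacobi--Bellman and Isaacs Equations under Partial Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove existence and uniqueness of mild solutions, for every discount rate, for stationary semilinear Hamilton--Jacobi--Bellman and Isaacs equations driven by an infinite-dimensional Ornstein--Uhlenbeck operator. The control operator may be unbounded. The transition semigroup is assumed to smooth liftable functions along the control directions, with an integrable singularity at time zero. In this setting, Bolli and Fuchs treated concave, Lipschitz Hamiltonians of the gradient alone and uniformly continuous costs. Here the cost is any bounded liftable function. The Hamiltonian is liftable in the state, non-increasing in the unknown, and uniformly continuous on bounded sets in the unknown and the gradient, uniformly in the state. It need not be concave or Lipschitz. For the singularity $t^{-\gamma}$, its growth in the gradient may be given by any positive, continuous, non-decreasing $h$ with $\int^\infty (s/h(s))^{\gamma/(1-\gamma)}\dd s=\infty$. For each $\gamma\in[1/2,1)$, a controlled heat equation shows that this condition is necessary for solvability for all state-dependent Hamiltonians of growth $h$.
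\end{abstract}

\maketitle

\section{Introduction}

This paper studies the stationary equation
\begin{equation}\label{eq:HJB}
\lambda v(x)=\cA v(x)+\ell_0(x)+F\big(x,v(x),\nB v(x)\big),
\end{equation}
where $\lambda>0$, $\cA$ is an Ornstein--Uhlenbeck (OU) operator in infinitely many variables, and $\nB$ is the gradient along a possibly unbounded control operator $B$. Discounted control problems lead to Hamilton--Jacobi--Bellman (HJB) equations of this form, and zero-sum games lead to Isaacs equations. We work under lifted partial smoothing: the transition semigroup regularizes only the so-called liftable functions, only along $B$, and with a gradient bound of order $t^{-\gamma}$, $\gamma<1$. Our starting point is the theorem of Bolli and Fuchs \cite[Theorem 4.3]{BoFu26}. It gives a unique mild solution for every $\lambda>0$ when $F=F(p)$ is concave and Lipschitz and $\ell_0$ is bounded, liftable and uniformly continuous. Concavity rules out games, as those authors point out. The Lipschitz condition rules out the usual problems with unbounded control sets.

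Solvability for every discount rate has a longer history. Under full smoothing, it was obtained through maximal dissipativity by Gozzi and Rouy \cite{GoRo96} and Cerrai \cite{Ce01}; see also \cite[Section 4.6]{FaGoSw17}. Backward stochastic equations give it under the structure condition, which asks the control to act through the noise; see Hu and Tessitore \cite{HuTe07} and, for quadratic Hamiltonians with differentiable data and dissipative dynamics, Briand and Confortola \cite{BrCo08}. Superlinear Hamiltonians also appear in \cite{Ce01} and, on a finite horizon, in \cite{Go96,Ma12}, under additional regularity of the costs or the structure condition. Federico and Gozzi \cite{FeGo17} treat unbounded control operators and state-dependent Lipschitz Hamiltonians by a fixed point argument.

Partial smoothing is due to Gozzi and Masiero \cite{GoMa17,GoMa23}, who introduced the lifting to a space of trajectories in \cite{GoMa25}. Bolli and Gozzi \cite{BoGo25} used it for stationary equations with large $\lambda$, and \cite{BoFu26} removed the restriction on $\lambda$.

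We make two contributions. First, Theorem \ref{thm:main} gives existence, uniqueness and comparison for every $\lambda>0$ and every bounded liftable $\ell_0$. The Hamiltonian $F(x,r,p)$ is assumed to be liftable in $x$, non-increasing in $r$, and uniformly continuous in $(r,p)$ on bounded sets, uniformly in $x$. We need no concavity, no Lipschitz condition and no continuity in $x$. The growth assumption is that $|F(x,r,p)|\le h(|p|)$ for bounded $r$, where $h$ is positive, continuous, non-decreasing and
\begin{equation}\label{eq:nagumo}
\int_1^\infty\Big(\frac{s}{h(s)}\Big)^{\frac{\gamma}{1-\gamma}}\dd s=\infty .
\end{equation}
This includes the critical power $|p|^{1/\gamma}$ and even $|p|^{1/\gamma}(\log|p|)^{(1-\gamma)/\gamma}$. The theorem also covers general integrable singularities in place of $t^{-\gamma}$.

Second, Theorem \ref{thm:sharp} shows that \eqref{eq:nagumo} cannot be weakened. For each $\gamma\in[1/2,1)$, which is the whole non-trivial range, we consider one controlled heat equation. For every $h$ violating \eqref{eq:nagumo} and every $\lambda>0$, we construct a cost and a state-dependent Hamiltonian of growth $h$, satisfying all the other assumptions, for which no mild solution exists. For power growth above $1/\gamma$, the Hamiltonian can be taken concave.

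For $\gamma=1/2$, condition \eqref{eq:nagumo} is the one found by Nagumo \cite{Na37} for ordinary differential equations. For uniformly elliptic equations in finite dimension, gradient bounds under natural growth are obtained by doubling of variables \cite{IsLi90,PoPr13}, or by combining interpolation with the maximum principle \cite{AmCr78}. Doubling uses noise in the direction joining the two points, which we do not have. Our argument is closer in spirit to \cite{AmCr78}. We approximate a solution by functions with increasing gradient bounds, each obtained from the previous one by adding a fraction of the resolvent of the error. A maximum principle shows that each step reduces the error by a definite amount. These amounts add up to the integral in \eqref{eq:nagumo}, taken up to the size of the gradient (Theorem \ref{thm:gradient}).

Sharpness refers to the class of all Hamiltonians of a given growth: a particular Hamiltonian that grows faster may still give a solvable equation. Our results concern equation \eqref{eq:HJB} itself, and we do not discuss verification theorems.

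Section \ref{sec:setup} fixes the notation and the dynamics. Section \ref{sec:lifting} recalls the lifting and collects the linear theory. Section \ref{sec:main} states and proves the main results. Section \ref{sec:applications} applies them to wave and heat equations.

\section{Preliminaries and Setup}\label{sec:setup}

Let $H$, $K$ and $\Xi$ be real separable Hilbert spaces of states, controls and noises. Let $\Hbar$ be a separable Banach space in which $H$ is continuously and densely embedded, and let $B\in\cL(K,\Hbar)$. For a function on $\Hbar$ with values in $\bR$ or $K$, we write $\|\cdot\|$ for the supremum norm, and $\osc v=\sup v-\inf v$. A function $v\colon\Hbar\to\bR$ is \emph{$B$-Fr\'echet differentiable} if for every $x$ there is $\nB v(x)\in K$ with
\[
v(x+Bk)=v(x)+\langle\nB v(x),k\rangle+o(|k|)\qquad\text{as }k\to0 .
\]

\subsection{The Dynamics and the Hamiltonians}

Let $A$ generate a strongly continuous semigroup $e^{tA}$ on $H$ that extends to a strongly continuous semigroup $\overline{e^{tA}}$ on $\Hbar$. Let $G\in\cL(\Xi,H)$, and assume that $Q_t=\int_0^te^{sA}GG^*e^{sA^*}\dd s$ has finite trace for all $t>0$. Given a cylindrical Wiener process $W$ on $\Xi$, the controlled state solves
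\[
\mathrm{d}X=(AX+Bu)\dd t+G\dd W .
\]
The uncontrolled process and its transition semigroup, acting on bounded Borel functions on $\Hbar$, are
\[
Z(t;x)=\overline{e^{tA}}x+W_A(t),\qquad W_A(t)=\int_0^te^{(t-s)A}G\dd W(s),\qquad P_tf(x)=\bE f(Z(t;x)).
\]
Minimizing $\bE\int_0^\infty e^{-\lambda t}[\ell_0(X)+\ell_1(X,u)]\dd t$ over controls with values in $U\subseteq K$ leads formally to \eqref{eq:HJB} with
\begin{equation}\label{eq:bellman}
F(x,p)=\inf_{u\in U}\{\langle p,u\rangle+\ell_1(x,u)\}.
\end{equation}
A zero-sum game in which the drift $Bu$ is replaced by $Bb(X,u_1,u_2)$ leads to
\begin{equation}\label{eq:isaacs}
F(x,p)=\inf_{u_1\in U_1}\sup_{u_2\in U_2}\{\langle p,b(x,u_1,u_2)\rangle+\ell_1(x,u_1,u_2)\}.
\end{equation}

\section{Liftable Functions and the Linear Theory}\label{sec:lifting}

This section recalls the framework of \cite{GoMa25,BoGo25,BoFu26} and proves the linear estimates in the form we need.

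\subsection{The Lifting}

\begin{hypothesis}\label{hyp:lifting}
An operator $\cP\in\cL(H)$ is given such that, for $t>0$, $\cP e^{tA}$ extends to $\overline{\cP e^{tA}}\in\cL(\Hbar,H)$ with norm at most $Ce^{\omega t}t^{-\eta}$, where $C,\omega\ge0$ and $\eta\in[0,1/2)$.
\end{hypothesis}

Fix $\rho>2\omega$ and let $L^2_\rho=L^2((0,\infty),e^{-\rho t}\mathrm{d}t;H)$. The \emph{Projected Evolutionary Lifting} is the bounded linear map
\[
\Upsilon\colon\Hbar\to L^2_\rho,\qquad(\Upsilon x)(t)=\overline{\cP e^{tA}}x .
\]
It satisfies $\Upsilon\overline{e^{tA}}=S_t\Upsilon$, where $S_t$ is the left shift. Let $\cG$ be the $\sigma$-algebra on $\Hbar$ generated by $\Upsilon$.

\begin{definition}
A bounded function $f\colon\Hbar\to\bR$ is \emph{liftable} if it is $\cG$-measurable, that is, $f=\hat f\circ\Upsilon$ for a bounded Borel function $\hat f$ on $L^2_\rho$. We use the following spaces:
\begin{itemize}
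\item $\cS$ is the Banach space of liftable functions;
\item $\cS^{1,B}$ consists of the $B$-Fr\'echet differentiable $v\in\cS$ with $\|\nB v\|<\infty$;
\item $\LUC$ is the closed subspace of uniformly continuous elements of $\cS$;
\item $\LUC^{1,B}$ consists of the $v\in\LUC\cap\cS^{1,B}$ with $\nB v$ uniformly continuous.
\end{itemize}
\end{definition}

The paths $\Upsilon x$ are continuous on $(0,\infty)$, so $\cG$ is also generated by the maps $\overline{\cP e^{tA}}$, $t>0$. Hence $\cS$ is the space $\cS^{\cP}_\infty(\Hbar)$ of \cite{BoFu26}. Translates of liftable functions are liftable. Taking difference quotients, we see that $\nB v$ is $\cG$-measurable for every $v\in\cS^{1,B}$.

\subsection{Partial Smoothing}

Let $\Sigma_t=\Upsilon Q_t\Upsilon^*$ be the covariance of $\Upsilon W_A(t)$, and let $\Sigma_t^{-1/2}$ be the pseudoinverse of its square root.

\begin{hypothesis}\label{hyp:smoothing}
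For $t>0$, we have $\operatorname{Im}(\Upsilon\overline{e^{tA}}B)\subseteq\operatorname{Im}\Sigma_t^{1/2}$, and the operator $\widehat\Lambda(t)=\Sigma_t^{-1/2}\Upsilon\overline{e^{tA}}B$ has norm at most $\kappa(t)$. Here $\kappa\colon(0,\infty)\to(0,\infty)$ is non-increasing, bounded away from zero and integrable on $(0,1)$.
\end{hypothesis}

Hypotheses \ref{hyp:lifting} and \ref{hyp:smoothing} are in force from now on. Hypothesis 3.11 of \cite{BoFu26} is the \emph{power case}
\begin{equation}\label{eq:power}
\kappa(t)=\kappa_0(t^{-\gamma}\vee1),\qquad\gamma\in(0,1).
\end{equation}
Only $\gamma\ge1/2$ is of interest. Indeed, $|\Upsilon\overline{e^{tA}}Bk|\le C\sqrt t\,\kappa(t)|k|$ for $t\le1$, so $\gamma<1/2$ forces $\Upsilon B=0$, and then $\nB$ vanishes on $\cS$.

For $\beta>0$, set
\[
c(\beta)=\int_0^\infty e^{-\beta t}\kappa(t)\dd t .
\]
Then $c$ is a decreasing homeomorphism of $(0,\infty)$, and $\beta c(\beta)=\int_0^\infty e^{-t}\kappa(t/\beta)\dd t$ is non-decreasing. Thus
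\begin{equation}\label{eq:Theta}
\Theta\big(c(\beta)\big)=\frac1{\beta c(\beta)}
\end{equation}
defines a continuous, non-decreasing function $\Theta\colon(0,\infty)\to(0,\infty)$.

\subsection{Resolvent and Generator}

For $\lambda>0$, let $T_\lambda f(x)=\int_0^\infty e^{-\lambda t}P_tf(x)\dd t$. Apart from the uniform remainder estimate \eqref{eq:taylor}, the power case of the next lemma is contained in \cite[Section 3.4]{BoFu26}.

\begin{lemma}\label{lem:linear}
Let $\lambda,\mu>0$.
\begin{enumerate}[(i)]
\item $T_\lambda$ is a positive operator on $\cS$, $\lambda T_\lambda1=1$, and $T_\lambda-T_\mu=(\mu-\lambda)T_\mu T_\lambda$.
\item For $f\in\cS$, the function $w=T_\lambda f$ lies in $\cS^{1,B}$, satisfies $\|\nB w\|\le c(\lambda)\|f\|$, and
\begin{equation}\label{eq:taylor}
|w(x+Bk)-w(x)-\langle\nB w(x),k\rangle|\le\|f\|\,|k|\,\varpi_\lambda(|k|)
\end{equation}
for all $x\in\Hbar$ and $k\in K$, where $\varpi_\lambda(\delta)\to0$ as $\delta\downarrow0$.
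\item $T_\lambda$ maps $\LUC$ into $\LUC^{1,B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $(t,y)\mapsto\bE\hat f(S_ty+\Upsilon W_A(t))$ is continuous if $\hat f$ is bounded and continuous. By the monotone class theorem, it is Borel if $\hat f$ is bounded and Borel. Its value at $y=\Upsilon x$ is $P_tf(x)$, so $T_\lambda$ preserves $\cS$. The other claims follow from the Markov semigroup property and Fubini's theorem.

(ii) Fix $t>0$, $x$ and $k$, and put $\sigma=|\widehat\Lambda(t)k|\le\kappa(t)|k|$. Replacing $x$ by $x+sBk$ shifts $\Upsilon Z(t;x)$ by $s\Upsilon\overline{e^{tA}}Bk$, a vector of Cameron--Martin norm $|s|\sigma$. The Cameron--Martin formula \cite[Section 2.3]{DPZa14} gives
\[
\varphi(s)\coloneqq P_tf(x+sBk)=\bE\big[f(Z(t;x))\,e^{s\xi-s^2\sigma^2/2}\big],
\]
where $\xi=\xi_t(k)$ is a centered Gaussian variable of variance $\sigma^2$ that is linear in $k$ and does not depend on $x$. The first two derivatives in $s$ produce the factors $\xi-s\sigma^2$ and $(\xi-s\sigma^2)^2-\sigma^2$. Under the probability with density $e^{s\xi-s^2\sigma^2/2}$, the variable $\xi-s\sigma^2$ is centered Gaussian of variance $\sigma^2$. Hence $|\varphi'|\le\sigma\|f\|$ and $|\varphi''|\le2\sigma^2\|f\|$, so
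\[
|\varphi(1)-\varphi(0)-\varphi'(0)|\le\|f\|\min\{2\sigma,\sigma^2\}.
\]
Integrating against $e^{-\lambda t}\mathrm{d}t$ proves (ii), with
\begin{equation}\label{eq:gradformula}
\langle\nB w(x),k\rangle=\int_0^\infty e^{-\lambda t}\,\bE\big[f(Z(t;x))\xi_t(k)\big]\dd t
\end{equation}
and $\varpi_\lambda(\delta)=\int_0^\infty e^{-\lambda t}\kappa(t)\min\{2,\delta\kappa(t)\}\dd t$. The latter tends to zero by dominated convergence.

(iii) Let $\omega_f$ be a bounded modulus of continuity of $f$. By \eqref{eq:gradformula},
\[
|w(x)-w(y)|+|\nB w(x)-\nB w(y)|\le\int_0^\infty e^{-\lambda t}(1+\kappa(t))\,\omega_f\big(\|\overline{e^{tA}}\|_{\cL(\Hbar)}|x-y|\big)\dd t,
\]
and dominated convergence applies again.
\end{proof}

Since our data are only measurable, we treat the generator as a relation, in the manner of the full generator of \cite[Section 1.5]{EtKu86}.

\begin{definition}
For $w,g\in\cS$, we write $(w,g)\in\cA$ if $w=T_\mu(\mu w-g)$ for some $\mu>0$.
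\end{definition}

By the resolvent identity, the equality then holds for every $\mu>0$. Thus $\cA$ is a linear subspace of $\cS^{1,B}\times\cS$, and it contains $(1,0)$. Lemma \ref{lem:linear} gives the interpolation inequality
\begin{equation}\label{eq:interp}
\|\nB w\|\le c(\mu)\big(\mu\|w\|+\|g\|\big),\qquad(w,g)\in\cA,\quad\mu>0 .
\end{equation}
We write $J_\alpha=\alpha T_\alpha$. For $u\in\cS$ and $\alpha>0$,
\begin{equation}\label{eq:J}
\big(J_\alpha u,\alpha(J_\alpha u-u)\big)\in\cA,\qquad\|J_\alpha u\|\le\|u\|,\qquad\|\nB J_\alpha u\|\le\alpha c(\alpha)\|u\| .
\end{equation}

\section{Main Results}\label{sec:main}

We now specify the Hamiltonians and the notion of solution.

\begin{hypothesis}\label{hyp:F}
The function $F\colon\Hbar\times\bR\times K\to\bR$ has the following properties.
\begin{enumerate}[(i)]
\item $F(\cdot,r,p)\in\cS$ for all $(r,p)$.
\item On each bounded subset of $\bR\times K$, the functions $F(x,\cdot,\cdot)$ have a modulus of continuity independent of $x$.
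\item $F(x,r,p)$ is non-increasing in $r$.
\end{enumerate}
\end{hypothesis}

We call $F$ \emph{regular} if, in addition, it is uniformly continuous on $\Hbar\times D$ for each bounded $D\subseteq\bR\times K$. By (i) and (ii), $F$ is always bounded on these sets, and $F(\cdot,v,\nB v)\in\cS$ for $v\in\cS^{1,B}$.

\begin{definition}
Let $\ell_0\in\cS$. A \emph{mild solution} of \eqref{eq:HJB} is a function $v\in\cS^{1,B}$ with $v=T_\lambda[\ell_0+F(\cdot,v,\nB v)]$. Equivalently,
\begin{equation}\label{eq:mild}
\big(v,\ \lambda v-\ell_0-F(\cdot,v,\nB v)\big)\in\cA .
\end{equation}
\end{definition}

\begin{definition}
A \emph{growth function} is a continuous, non-decreasing $h\colon[0,\infty)\to(0,\infty)$. It is a \emph{Nagumo function} if
\[
\int_1^\infty\Theta\Big(\frac{\eps s}{h(s)}\Big)\dd s=\infty\qquad\text{for every }\eps>0 .
\]
\end{definition}

The functions $C(1+s)$ are Nagumo functions for every $\kappa$. In the power case, Lemma \ref{lem:power} below shows that the Nagumo functions are exactly the growth functions satisfying \eqref{eq:nagumo}.

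\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:lifting}, \ref{hyp:smoothing} and \ref{hyp:F}. Suppose that for every $M>0$ there is a Nagumo function $h$ with
\begin{equation}\label{eq:growth}
|F(x,r,p)|\le h(|p|),\qquad x\in\Hbar,\quad|r|\le M,\quad p\in K .
\end{equation}
Then, for every $\lambda>0$ and $\ell_0\in\cS$, equation \eqref{eq:HJB} has a unique mild solution $v\in\cS^{1,B}$. The map $\ell_0\mapsto v$ is order preserving and $\lambda^{-1}$-Lipschitz in the supremum norm. If $F$ is regular and $\ell_0\in\LUC$, then $v\in\LUC^{1,B}$.
\end{theorem}

\begin{remark}
Let $F$ in Theorem \ref{thm:main} be regular. Let $D(\cB)\subseteq\LUC^{1,B}$ be the set of $v\in\LUC$ with $(v,g)\in\cA$ for some $g\in\LUC$. This $g$ is unique, because $J_\alpha f\to f$ pointwise as $\alpha\to\infty$ for $f\in\LUC$. Put $\cB v=g+F(\cdot,v,\nB v)$. The theorem shows that this operator, which is nonlinear in general, is $m$-dissipative on $\LUC$, and the solution is $(\lambda-\cB)^{-1}\ell_0$. For concave Lipschitz $F=F(p)$, we recover the well-posedness and dissipativity statements of \cite[Theorem 4.3]{BoFu26}.
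\end{remark}

The main ingredient is the following a priori estimate. It involves only a differential inequality, and its constants are absolute.

\begin{theorem}\label{thm:gradient}
Assume Hypotheses \ref{hyp:lifting} and \ref{hyp:smoothing}. Let $h$ be a growth function, and let $(v,g)\in\cA$ satisfy $|g|\le h(|\nB v|)$ on $\Hbar$. Then
\[
\int_0^{\|\nB v\|}\Theta\Big(\frac{s}{84\,h(s)}\Big)\dd s\le12\osc v .
\]
\end{theorem}

For the converse, fix $\gamma\in[1/2,1)$ and consider the controlled heat equation given by
\begin{equation}\label{eq:model}
H=K=\Xi=L^2(0,\pi),\quad A=\text{Dirichlet Laplacian},\quad G=\cP=I,\quad B=(-A)^{\gamma-1/2}.
\end{equation}
Here $\Hbar$ is the completion of $H$ under the norm $|(-A)^{1/2-\gamma}x|$.

\begin{theorem}\label{thm:sharp}
System \eqref{eq:model} satisfies Hypotheses \ref{hyp:lifting} and \ref{hyp:smoothing} with $\kappa(t)=t^{-\gamma}\vee1$. For this system and any $\lambda>0$, the following statements hold.
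\begin{enumerate}[(i)]
\item Let $h$ be a growth function violating \eqref{eq:nagumo}. There are $\ell_0\in\LUC$ and a regular $F=F(x,p)$ satisfying Hypothesis \ref{hyp:F}, with $|F(x,p)|\le h(|p|)$, such that \eqref{eq:HJB} has no mild solution.
\item Let $m>1/\gamma$. There are $\ell_0\in\LUC$ and a regular $F=F(x,p)$ satisfying Hypothesis \ref{hyp:F}, concave in $p$ and with $|F(x,p)|\le2|p|^m$, such that \eqref{eq:HJB} has no mild solution.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:gradient}, \ref{thm:main} and \ref{thm:sharp} are proved in Sections \ref{sec:proof-gradient}, \ref{sec:proof-main} and \ref{sec:proof-sharp}. All three proofs rest on one maximum principle. It replaces the auxiliary control problem through which concavity enters in \cite{BoFu26}.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:power}
In the power case \eqref{eq:power}, a growth function is a Nagumo function if and only if it satisfies \eqref{eq:nagumo}.
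\end{lemma}

\begin{proof}
Put $\nu=\gamma/(1-\gamma)$. Up to constants depending on $\kappa_0$ and $\gamma$, we have $\beta c(\beta)\asymp\beta^\gamma\vee1$. Hence $\Theta(z)\asymp z^\nu\wedge1$, and $h$ is a Nagumo function if and only if $\int_1^\infty\min\{1,(s/h(s))^\nu\}\dd s=\infty$. If $s/h(s)\le1$ for all large $s$, this is \eqref{eq:nagumo}. Otherwise, there are $s_j\to\infty$ with $s/h(s)\ge1/2$ on $[s_j/2,s_j]$, and both integrals diverge.
\end{proof}

Suprema over $\Hbar$ need not be attained. The following substitute has the form of the maximum principle of Omori and Yau \cite{Om67,Ya75}.

\begin{lemma}\label{lem:max}
For every $(w,g)\in\cA$, there is a sequence $(x_l)$ in $\Hbar$ with
\[
w(x_l)\to\sup w,\qquad|\nB w(x_l)|\to0,\qquad\limsup_{l\to\infty}g(x_l)\le0 .
\]
\end{lemma}

\begin{proof}
For $l\in\mathbb N$, the identity $w=T_l(lw-g)$ gives $l\sup w\le\sup(lw-g)$. Choose $x_l$ with $lw(x_l)-g(x_l)\ge l\sup w-1/l$. Then $g(x_l)\le1/l$ and
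\[
\eps_l\coloneqq\sup w-w(x_l)\le(\|g\|+1)/l .
\]
Apply \eqref{eq:taylor} to $w=T_1(w-g)$ at $x_l$, with $k$ of length $\delta$ in the direction of $\nB w(x_l)$. This gives
\[
|\nB w(x_l)|\le\eps_l/\delta+\|w-g\|\,\varpi_1(\delta).
\]
Let $l\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:comparison}
Assume Hypothesis \ref{hyp:F}. Let $v$ and $\tilde v$ be mild solutions of \eqref{eq:HJB} with costs $\ell_0,\tilde\ell_0\in\cS$. Then
\[
\lambda\|(v-\tilde v)^+\|\le\|(\ell_0-\tilde\ell_0)^+\| .
\]
In particular, mild solutions are unique and satisfy $\lambda\|v\|\le\|\ell_0+F(\cdot,0,0)\|$.
\end{proposition}

\begin{proof}
Let $w=v-\tilde v$, and suppose that $\sup w>0$. By \eqref{eq:mild}, we have $(w,g)\in\cA$ with
\[
g=\lambda w-(\ell_0-\tilde\ell_0)-F(\cdot,v,\nB v)+F(\cdot,\tilde v,\nB\tilde v).
\]
Take $(x_l)$ from Lemma \ref{lem:max}. At these points, $v>\tilde v$ for large $l$ and $\nB v-\nB\tilde v\to0$. So, at $x_l$,
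\[
F(\cdot,v,\nB v)\le F(\cdot,\tilde v,\nB v)\le F(\cdot,\tilde v,\nB\tilde v)+o(1).
\]
Since $\limsup g(x_l)\le0$, we obtain $\lambda\sup w\le\sup(\ell_0-\tilde\ell_0)$. For the last claim, note that $0$ is a mild solution for the cost $-F(\cdot,0,0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gradient}}\label{sec:proof-gradient}

Throughout this subsection, $h$ and $(v,g)$ are as in Theorem \ref{thm:gradient}. We first estimate the effect of correcting an approximation $w$ of $v$ by a fraction of the smoothed error.

\begin{lemma}\label{lem:correction}
Let $(w,f)\in\cA$, $u=v-w$, $\theta\in(0,1]$ and $\alpha,R>0$. If $\|\nB(w+\theta J_\alpha u)\|\le R$, then
\[
\|u-\theta J_\alpha u\|\le(1-\theta)\|u\|+\frac{h(R)+\|f\|}{\alpha}.
\]
\end{lemma}

\begin{proof}
Set $u'=u-\theta J_\alpha u$. By \eqref{eq:J},
\[
\big(u',\ g-f+\theta\alpha(u-J_\alpha u)\big)\in\cA .
\]
Take $(x_l)$ from Lemma \ref{lem:max} for this pair. As $v=u'+(w+\theta J_\alpha u)$, we have $\limsup|\nB v(x_l)|\le R$, and hence $\limsup|g(x_l)|\le h(R)$. Therefore
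\[
\limsup_{l\to\infty}\ \theta\alpha\,(u-J_\alpha u)(x_l)\le h(R)+\|f\| .
\]
Evaluating $u'=(1-\theta)u+\theta(u-J_\alpha u)$ at $x_l$ gives the claimed bound for $\sup u'$. The same argument for $(-v,-g)$ and $(-w,-f)$ bounds $\sup(-u')$.
\end{proof}

For $R>0$, define
\[
d(R)=\frac R{12}\,\Theta\Big(\frac R{12\,h(R)}\Big).
\]
The next lemma says that each level $R$ reached by the gradient of $v$ allows us to reduce the error by $d(R)$.

\begin{lemma}\label{lem:step}
Let $0<R\le\|\nB v\|$. Suppose that $(w,f)\in\cA$ satisfies $\|\nB w\|\le R/2$ and $\|f\|\le h(R)$. Then there is $(w',f')\in\cA$ with
\[
\|\nB w'\|\le R,\qquad\|f'\|\le7h(R),\qquad\|v-w'\|\le\|v-w\|-d(R).
\]
\end{lemma}

\begin{proof}
Put $u=v-w$ and $d=d(R)$. Choose $\beta>0$ with $c(\beta)h(R)=R/12$. By \eqref{eq:Theta},
\[
\beta c(\beta)d=R/12,\qquad\beta d=h(R).
\]

\noindent\textbf{Step 1:} We show that $\|u\|>3d$. Suppose otherwise, and let $\varphi(\alpha)=\|\nB J_\alpha u\|$. This function is continuous on $(0,\infty)$, because the resolvent identity gives
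\[
\|\nB(T_\alpha-T_{\alpha'})u\|\le|\alpha-\alpha'|\,c(\alpha)\|u\|/\alpha' .
\]
By \eqref{eq:J}, $\varphi(\beta)\le R/4$. Whenever $\varphi(\alpha)\le R/2$, Lemma \ref{lem:correction} with $\theta=1$ gives $\alpha\|u-J_\alpha u\|\le2h(R)$. Applying \eqref{eq:interp} with $\mu=\beta$ to the pair in \eqref{eq:J}, we then get
\[
\varphi(\alpha)\le c(\beta)\big(3\beta d+2h(R)\big)=5R/12 .
\]
So $\varphi$ takes no value in $(5R/12,R/2]$. By continuity, $\varphi(\alpha)\le5R/12$ for all $\alpha\ge\beta$.

On the other hand, $u-J_\alpha u=-T_\alpha(g-f)$, so $\|\nB(u-J_\alpha u)\|\le c(\alpha)\|g-f\|\to0$ as $\alpha\to\infty$. Hence $\|\nB u\|\le5R/12$ and $\|\nB v\|\le11R/12$. This contradicts $R\le\|\nB v\|$.

\smallskip
\noindent\textbf{Step 2:} By Step 1, $\theta=3d/\|u\|$ lies in $(0,1)$. Set
\[
w'=w+\theta J_\beta u,\qquad f'=f+\theta\beta(J_\beta u-u).
\]
By \eqref{eq:J}, we have $(w',f')\in\cA$, $\|\nB w'\|\le R/2+R/4$ and $\|f'\|\le h(R)+6\beta d=7h(R)$. Lemma \ref{lem:correction} gives
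\[
\|v-w'\|\le\|u\|-3d+2h(R)/\beta=\|u\|-d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gradient}]
We may assume that $R_0\coloneqq\|\nB v\|>0$. Given $R_j$, let $R_{j+1}$ be the largest $s\in(0,R_j/2]$ with $h(s)\le h(R_j)/7$. If there is none, stop, and put $n=j$ and $R_{n+1}=0$. The procedure stops because $h\ge h(0)>0$.

Start from the constant $w=(\sup v+\inf v)/2$ and $f=0$, and apply Lemma \ref{lem:step} with $R=R_n,R_{n-1},\dots,R_0$ in turn. This is possible because $R_{j+1}\le R_j/2$ and $7h(R_{j+1})\le h(R_j)$ for $j<n$. The initial error is $\frac12\osc v$ and the final error is non-negative, so
\begin{equation}\label{eq:sumd}
\sum_{j=0}^nd(R_j)\le\tfrac12\osc v .
\end{equation}

It remains to compare this sum with the integral. Let $s\in(R_{j+1},R_j)$. If $h(s)>h(R_j)/7$, then $s/(84h(s))\le R_j/(12h(R_j))$. Such $s$ contribute at most $12d(R_j)$ to the integral.

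If $h(s)\le h(R_j)/7$, the definition of $R_{j+1}$ forces $s>R_j/2$, and then $j<n$ and $R_{j+1}=R_j/2$. In this case, $s/(84h(s))\le R_{j+1}/(12h(R_{j+1}))$ and the interval has length $R_{j+1}$. Such $s$ contribute at most $12d(R_{j+1})$.

The integral is thus at most $24\sum_{j=0}^nd(R_j)$, and \eqref{eq:sumd} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

The first step below is the usual passage from large to arbitrary discount rates, as in \cite[Section 4.6]{FaGoSw17} and \cite{BoFu26}. The other two remove the Lipschitz condition.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness and the properties of $\ell_0\mapsto v$ follow from Proposition \ref{prop:comparison}. We prove existence.

\smallskip
\noindent\textbf{Step 1:} Suppose that $|F(x,r,p)-F(x,r',p')|\le L(|r-r'|+|p-p'|)$. Choose $\mu>\lambda$ with $L(\mu^{-1}+c(\mu))<1$. For $\psi\in\cS$, the map
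\[
f\mapsto\psi+F(\cdot,T_\mu f,\nB T_\mu f)
\]
is a contraction on $\cS$. If $f$ is its fixed point, then $\cR\psi\coloneqq T_\mu f$ is the mild solution with discount rate $\mu$ and cost $\psi$. By Proposition \ref{prop:comparison}, $\cR$ is $\mu^{-1}$-Lipschitz. Hence $u\mapsto\cR(\ell_0+(\mu-\lambda)u)$ is a contraction on $\cS$ with constant $1-\lambda/\mu$. Its fixed point satisfies \eqref{eq:mild}.

\smallskip
\noindent\textbf{Step 2:} Suppose that $F$ is bounded and has a modulus of continuity in $(r,p)$ on all of $\bR\times K$, independent of $x$. Define
\[
F_j(x,r,p)=\inf_{(r',p')\in\bR\times K}\big\{F(x,r+r',p+p')+j(|r'|+|p'|)\big\}.
\]
The infimum may be taken over a countable dense set, so $F_j$ is liftable in $x$. Moreover, $F_j$ is $j$-Lipschitz in $(r,p)$ and non-increasing in $r$, and $F_j\to F$ uniformly.

Let $v_j$ be the mild solution for $F_j$ given by Step 1. It is also the mild solution for $F$ with the cost
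\[
\ell^{j}=\ell_0+(F_j-F)(\cdot,v_j,\nB v_j),
\]
and $\ell^j\to\ell_0$ uniformly. By Proposition \ref{prop:comparison}, $(v_j)$ is a Cauchy sequence in $\cS$.

The functions $f_j=\ell^j+F(\cdot,v_j,\nB v_j)$ are uniformly bounded, and $(v_j,\lambda v_j-f_j)\in\cA$. By \eqref{eq:interp}, there is a constant $C$ with
\[
\limsup_{i,j\to\infty}\|\nB v_i-\nB v_j\|\le Cc(\mu)\qquad\text{for all }\mu>0 .
\]
Letting $\mu\to\infty$, we see that $(\nB v_j)$ is uniformly Cauchy. Thus $f_j$ converges in $\cS$ to some $f$. Put $v=T_\lambda f$. Since $v_j=T_\lambda f_j$, Lemma \ref{lem:linear} gives $v_j\to v$ and $\nB v_j\to\nB v$ uniformly. Hence $f=\ell_0+F(\cdot,v,\nB v)$, and $v$ is a mild solution.

\smallskip
\noindent\textbf{Step 3:} In the general case, put $M=1+\lambda^{-1}\|\ell_0+F(\cdot,0,0)\|$, take $h$ from \eqref{eq:growth}, and let $C=1+(\lambda M+\|\ell_0\|)/h(0)$. Since $h$ is a Nagumo function, there is $R>0$ with
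\[
\int_0^R\Theta\Big(\frac s{84\,Ch(s)}\Big)\dd s>24M .
\]
Let $\Pi_M$ and $\Pi_R$ be the metric projections onto $[-M,M]$ and onto the closed ball of radius $R$ in $K$. The Hamiltonian
\[
\tilde F(x,r,p)=F(x,\Pi_Mr,\Pi_Rp)
\]
satisfies Hypothesis \ref{hyp:F} and the assumptions of Step 2, and $|\tilde F(x,r,p)|\le h(|p|)$. Let $v$ be the corresponding mild solution. Proposition \ref{prop:comparison} gives $\|v\|\le M$, so
\[
|\lambda v-\ell_0-\tilde F(\cdot,v,\nB v)|\le Ch(|\nB v|).
\]
By Theorem \ref{thm:gradient} with the growth function $Ch$, we have $\|\nB v\|<R$. Neither truncation is active, so $v$ solves \eqref{eq:HJB}.

\smallskip
Finally, let $F$ be regular and $\ell_0\in\LUC$. Then $\tilde F$ is uniformly continuous on $\Hbar\times\bR\times K$, and so are its approximations in Step 2. By Lemma \ref{lem:linear}(iii), both contractions of Step 1 act on the closed subspace $\LUC$. The functions $f_j$ and $f$ of Step 2 therefore lie in $\LUC$, and $v=T_\lambda f\in\LUC^{1,B}$.
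\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:proof-sharp}

We select a sequence of increasingly fast Fourier modes and pass a lower bound for the solution from each mode to the next. When \eqref{eq:nagumo} fails, the losses are summable, and this forces a discontinuity at the origin. The barriers are of the blow-up type used for state constraints by Lasry and Lions \cite{LaLi89}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $(e_j)_{j\ge1}$ be the orthonormal basis with $Ae_j=-j^2e_j$. The operator $Q_t$ has the summable eigenvalues $(1-e^{-2j^2t})/(2j^2)$. We use the inequalities $z^be^{-z}\le1$ and $2z/(e^{2z}-1)\le e^{-z}$, valid for $z>0$ and $b\in[0,1]$. They give $\|\overline{e^{tA}}\|_{\cL(\Hbar,H)}\le t^{1/2-\gamma}$ and
\[
\|Q_t^{-1/2}\overline{e^{tA}}B\|^2_{\cL(K,H)}=\sup_j\frac{2j^{4\gamma}}{e^{2j^2t}-1}\le t^{-2\gamma}.
\]
By polar decomposition, every bounded operator $\Gamma$ from a Hilbert space into $L^2_\rho$ with $\Gamma\Gamma^*=\Sigma_t$ satisfies
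\begin{equation}\label{eq:polar}
\Gamma\zeta\in\operatorname{Im}\Sigma_t^{1/2}\quad\text{and}\quad|\Sigma_t^{-1/2}\Gamma\zeta|\le|\zeta|\qquad\text{for all }\zeta .
\end{equation}
Taking $\Gamma=\Upsilon Q_t^{1/2}$, we obtain the first assertion. The coordinates $\langle x,e_j\rangle=e^{j^2}\langle\overline{e^{A}}x,e_j\rangle$ are continuous and $\cG$-measurable on $\Hbar$.

We treat (i) and (ii) together. In case (i), let $\vartheta=\gamma$. In case (ii), choose $\vartheta\in(1/m,\gamma)$ and let $h(s)=1\vee s^m$. With $q=1/\vartheta>1$, both cases give
\begin{equation}\label{eq:converge}
\int_1^\infty\big(s/h(s)\big)^{1/(q-1)}\dd s<\infty .
\end{equation}
In case (ii), we construct an $F$ that is convex and even in $p$. Replacing $(v,\ell_0,F)$ by $(-v,-\ell_0,-F)$ then gives the concave example.

\smallskip
\noindent\textbf{Step 1: The scales.} Choose $a\ge1$ with $q_0\coloneqq(a+2)/(a+1)<q$. Then choose $\tau\in[1/2,1)$ with $\tau_1\coloneqq\tau^{1-q}16^{q_0-q}<1$. Set
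\[
C_0=4^{a+3},\qquad C_1=\frac{(4C_0)^q16^{q_0}}{1-\tau_1},\qquad C_2=\frac{a(a+1)}2+3a,
\]
and fix $D>0$ with $C_1C_2D^{1-q}\le1/8$. For $n\ge1$, put
\[
s_n=16^n,\qquad\eps_n=\big(s_n^q/h(s_n)\big)^{1/(q-1)},\qquad\delta_n=D\sum_{N\ge1}\tau^{|N-n|}\eps_N .
\]
The part of the integral \eqref{eq:converge} over $[s_{n-1},s_n]$ is at least a fixed multiple of $\eps_n$. Hence $(\eps_n)$ and $(\delta_n)$ are summable. Also, $\delta_{n+1}\le2\delta_n$.

Choose $n_0$ so large that
\begin{equation}\label{eq:n0}
\sum_{n\ge n_0}\delta_n\le\min\Big\{1,\frac{h(0)}{16\lambda}\Big\}.
\end{equation}
In case (ii), also fix an integer $d\ge1/(\gamma-\vartheta)$ and require
\begin{equation}\label{eq:n0bis}
2d^{d+1}\sum_{n\ge n_0}s_n^{-1}\le\lambda/4 .
\end{equation}
For $n\ge n_0$, let $j_n$ be the least positive integer with $\delta_nj_n^{2\vartheta}\ge C_0s_n$, and put $\alpha_n=j_n^2$. Since $\delta_n\le1$, we have $j_n\ge2$, and so
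\begin{equation}\label{eq:alpha}
C_0s_n\le\delta_n\alpha_n^\vartheta\le4C_0s_n,\qquad\alpha_n\ge s_n .
\end{equation}
It follows that $\alpha_{n+1}^\vartheta\ge2\alpha_n^\vartheta$, so the $j_n$ are distinct.

We claim that
\begin{equation}\label{eq:sum}
\sum_{i=n_0}^n\delta_i\alpha_i\,(s/s_i)^{q_0}\le C_1D^{1-q}h(s)\qquad\text{for }n\ge n_0,\ s\ge s_n .
\end{equation}
Indeed, choose $N\ge n$ with $s_N\le s<s_{N+1}$. For $n_0\le i\le N$, we have $\delta_i\ge D\tau^{N-i}\eps_N$, and therefore
\[
\delta_i\alpha_i=(\delta_i\alpha_i^\vartheta)^q\,\delta_i^{1-q}\le(4C_0)^qD^{1-q}\big(\tau^{1-q}16^{-q}\big)^{N-i}h(s_N).
\]
Since $(s/s_i)^{q_0}\le16^{q_0(N-i+1)}$, summing the geometric series gives \eqref{eq:sum}.

\smallskip
\noindent\textbf{Step 2: The data.} For $n\ge n_0$, let $y_n(x)=\alpha_n^{\vartheta-\gamma+1/2}\langle x,e_{j_n}\rangle$, so that $y_n(Bk)=\alpha_n^\vartheta\langle k,e_{j_n}\rangle$. The process $y_n(Z(\cdot\,;x))$ is a one-dimensional OU process with generator
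\[
L_n\varphi(y)=\alpha_n\Big(\tfrac12\alpha_n^{2(\vartheta-\gamma)}\varphi''(y)-y\varphi'(y)\Big).
\]
For a finite sum $\psi=\sum_i\varphi_i(y_i)$, write $L\psi=\sum_i(L_i\varphi_i)(y_i)$. Suppose that each $\varphi_i$ lies in $C_b^2(\bR)$ and $y\varphi_i'(y)$ is bounded. Then It\^o's formula gives $P_t\psi-\psi=\int_0^tP_sL\psi\dd s$, and taking Laplace transforms shows that $(\psi,L\psi)\in\cA$.

Let $\chi$ be the odd function with $\chi(y)=\min\{(y-1)^+,1\}$ for $y\ge0$. Put $M=h(s_{n_0})/2$ and $\ell_0=M\chi(y_{n_0})$, and define
\begin{align*}
F(x,p)&=h(|p|)\sum_{n\ge n_0}\chi\Big(\frac{2|p|}{s_n}\Big)\chi(y_n)\prod_{i=n_0}^{n-1}\big(1-|\chi(y_i)|\big)&&\text{in case (i)},\\
F(x,p)&=\sup_{n\ge n_0}\ \chi(y_n)^+\big(2|p|^m-s_n^m\big)^+&&\text{in case (ii)}.
\end{align*}
For bounded $p$, only finitely many $n$ contribute. So $F$ satisfies Hypothesis \ref{hyp:F} and is regular. In case (i), $|F|\le h(|p|)$, because $\sum_n|\chi(y_n)|\prod_{i<n}(1-|\chi(y_i)|)$ telescopes to at most $1$. In case (ii), $F$ is convex in $p$ and $0\le F\le2|p|^m$.

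Define
\[
E_n=\{x\in\Hbar:\ y_n>2,\ \ y_i>-1\text{ for }n_0\le i<n\}.
\]
On $E_n$, we have $\chi(y_n)=1$ and $\chi(y_i)\ge0$ for $i<n$. Hence, in both cases, every $x\in E_n$ satisfies
\begin{equation}\label{eq:Flower}
F(x,p)\ge0\ \text{ for all }p,\qquad F(x,p)\ge h(|p|)\ \text{ for }|p|\ge s_n .
\end{equation}

Suppose now that a mild solution $v$ exists, and put $g=\lambda v-\ell_0-F(\cdot,\nB v)$. As $F(\cdot,0)=0$, Proposition \ref{prop:comparison} gives $\lambda\|v\|\le M$.

\smallskip
\noindent\textbf{Step 3: The barriers.} Fix $n\ge n_0$. On $E_n$, define
\[
\psi_n=\sum_{i=n_0}^n\delta_iz_i^{-a},\qquad\text{where }z_i=y_i+1\text{ for }i<n\text{ and }z_n=y_n-2 .
\]
Let $s=\max\{s_n,|\nB\psi_n|\}$. The component of $\nB\psi_n$ along $e_{j_i}$ has modulus $a\delta_i\alpha_i^\vartheta z_i^{-a-1}$. By \eqref{eq:alpha}, this gives $z_i^{-a-1}\le s/s_i$, so $\max\{1,z_i^{-a-2}\}\le(s/s_i)^{q_0}$. Using $|y_i|\le z_i+2$ and \eqref{eq:sum}, we find
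\begin{equation}\label{eq:barrier}
L\psi_n\le C_2\sum_{i=n_0}^n\delta_i\alpha_i\max\{1,z_i^{-a-2}\}\le\tfrac18\,h\big(\max\{s_n,|\nB\psi_n|\}\big)\qquad\text{on }E_n .
\end{equation}

We prove by induction on $n$ that
\begin{equation}\label{eq:induction}
v\ge b_n-\psi_n\ \text{ on }E_n,\qquad\text{where }b_n=\frac{3M}{4\lambda}-\sum_{i=n_0}^{n-1}\delta_i .
\end{equation}
Suppose instead that $S\coloneqq\sup_{E_n}(b_n-\psi_n-v)>0$. Choose $z_*>0$ with $\delta_iz_*^{-a}>b_n+\|v\|$ for $n_0\le i\le n$. Take $\Phi\in C^2(\bR)$ that equals $z^{-a}$ on $[z_*,\infty)$, is at least $z_*^{-a}$ on $(-\infty,z_*]$, and is constant on $(-\infty,0]$. Put $\tilde\psi=\sum_i\delta_i\Phi(z_i)$ on $\Hbar$.

Where some $z_i\le z_*$, the function $b_n-\tilde\psi-v$ is negative, and so is $b_n-\psi_n-v$ if the point lies in $E_n$. Elsewhere the two functions agree. Apply Lemma \ref{lem:max} to the pair $(b_n-\tilde\psi-v,\,-L\tilde\psi-g)\in\cA$. We obtain points $x_l\in E_n$ at which $b_n-\psi_n-v\to S$ and $\nB v+\nB\psi_n\to0$. By the uniform continuity of $F$ in $p$ on bounded sets, we also have
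\begin{equation}\label{eq:touch}
\liminf_{l\to\infty}\big[\lambda v-\ell_0+L\psi_n-F(\cdot,-\nB\psi_n)\big](x_l)\ge0 .
\end{equation}

Let $n=n_0$. On $E_{n_0}$, we have $\ell_0=M$, while \eqref{eq:Flower} and \eqref{eq:barrier} give
\[
L\psi_n-F(\cdot,-\nB\psi_n)\le h(s_{n_0})/8=M/4 .
\]
Moreover, $\limsup\lambda v(x_l)\le3M/4-\lambda S$. This contradicts \eqref{eq:touch}.

Let $n>n_0$, and assume \eqref{eq:induction} for $n-1$. A point of $E_n$ with $y_{n-1}\ge3$ lies in $E_{n-1}$ and satisfies $\psi_{n-1}\le\psi_n+\delta_{n-1}$. So $v\ge b_n-\psi_n$ there. Consequently, $y_{n-1}(x_l)<3$ for large $l$, and \eqref{eq:alpha} yields
\[
|\nB\psi_n(x_l)|\ge C_0s_{n-1}4^{-a-1}=s_n .
\]
By \eqref{eq:Flower} and \eqref{eq:barrier}, $L\psi_n-F(\cdot,-\nB\psi_n)\le-\frac78h(s_n)\le-\frac74M$ at $x_l$. Since $\lambda v\le M$ and $\ell_0\ge0$ on $E_n$, this again contradicts \eqref{eq:touch}. So \eqref{eq:induction} holds for all $n\ge n_0$.

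Now let $k_n=3\alpha_n^{-\vartheta}e_{j_n}$. At $Bk_n$, we have $y_n=3$ and $y_i=0$ for $i\ne n$. By \eqref{eq:induction}, \eqref{eq:n0} and $h(0)\le2M$,
\[
v(Bk_n)\ge\frac{3M}{4\lambda}-2\sum_{i\ge n_0}\delta_i\ge\frac M{2\lambda}.
\]
As $|k_n|\to0$ and $v$ is $B$-Fr\'echet differentiable, we conclude that
\begin{equation}\label{eq:v0}
v(0)\ge\frac M{2\lambda}.
\end{equation}

\smallskip
\noindent\textbf{Step 4: The contradiction.} In case (i), $\ell_0$ and $F$ are odd in $x$, and the law of $W_A(t)$ is symmetric. So $x\mapsto-v(-x)$ is also a mild solution. Uniqueness gives $v(0)=0$, contrary to \eqref{eq:v0}.

In case (ii), take $\varphi\in C^2(\bR)$ with $\varphi(y)=y^{2d}$ for $|y|\le1$, $\varphi\ge1$ for $|y|\ge1$, and $\varphi$ constant for $|y|\ge2$. Write $\sigma_n=\alpha_n^{2(\vartheta-\gamma)}$. For $|y|\le1$,
\[
L_n\varphi(y)=\alpha_nd\,y^{2d-2}\big((2d-1)\sigma_n-2y^2\big)\le2d^{d+1}\alpha_n\sigma_n^d\le2d^{d+1}/s_n .
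\]
The first inequality holds because the expression is non-positive unless $y^2\le d\sigma_n$. The second uses $\sigma_n^d\le\alpha_n^{-2}$ and \eqref{eq:alpha}.

Choose $N\ge n_0$ with $s_N^m\ge2\|\nB v\|^m$, and put $\psi=\frac M\lambda\sum_{n=n_0}^N\varphi(y_n)$. By \eqref{eq:v0}, $S'\coloneqq\sup(v-\psi)\ge M/(2\lambda)$. Take $(x_l)$ from Lemma \ref{lem:max} for $(v-\psi,g-L\psi)$. For large $l$, we have $\psi(x_l)<v(x_l)\le M/\lambda$, so $|y_n(x_l)|<1$ for $n_0\le n\le N$. Hence $\ell_0$ and $F(\cdot,\nB v)$ vanish at $x_l$, and $L\psi(x_l)\le M/4$ by \eqref{eq:n0bis}. Therefore
\[
0\ge\limsup_{l\to\infty}(g-L\psi)(x_l)\ge\lambda S'-M/4\ge M/4,
\]
which is impossible.
\end{proof}

\section{Applications}\label{sec:applications}

We first record two classes of Hamiltonians covered by Theorem \ref{thm:main}.

\begin{enumerate}[(a)]
\item \emph{Games.} In \eqref{eq:isaacs}, let $U_1$ and $U_2$ be compact metric spaces. Let $b$ and $\ell_1$ be bounded, $\cG$-measurable in $x$ and continuous in $(u_1,u_2)$. Passing to countable dense sets of controls shows that $F$ is liftable in $x$. It is Lipschitz in $p$, uniformly in $x$, so the theorem applies for every $\kappa$.

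\item \emph{Unbounded controls.} In \eqref{eq:bellman}, let $0\in U$, and let $\ell_1$ be $\cG$-measurable in $x$ and continuous in $u$. Assume that $\ell_1(x,0)\le C$ and $\ell_1(x,u)\ge C^{-1}|u|^\varrho-C$ for some $\varrho>1$. Then $F$ is liftable in $x$ and $|F|\le C'(1+|p|^{\varrho/(\varrho-1)})$. For bounded $p$, the infimum can be restricted to a bounded set of controls independent of $x$, which gives Hypothesis \ref{hyp:F}(ii). In the power case, the theorem applies whenever $\varrho\ge1/(1-\gamma)$.
\end{enumerate}

To check Hypothesis \ref{hyp:smoothing}, we use \eqref{eq:polar} with $\Gamma=\Upsilon Q_t^{1/2}$ or $\Gamma=\Upsilon I_t$, where
\[
I_t\zeta=\int_0^te^{(t-s)A}G\zeta(s)\dd s,\qquad\zeta\in L^2(0,t;\Xi).
\]
The resulting linear estimates are of a standard kind, cf.\ \cite{FeGo17,BoGo25}.

\subsection{Stochastic Wave Equation with Distributed Control}

Consider
\[
\partial_{tt}y=\partial_{\xi\xi}y+u+\dot W
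\]
on $(0,\pi)$, with Dirichlet conditions and space-time white noise. Take $H=\Hbar=L^2\times H^{-1}$, $K=\Xi=L^2$, $B=G=(0,I)^T$ and $\cP=I$. Then $Q_t$ has finite trace, and every bounded Borel function is liftable.

For $k=\sum_jk_je_j$, put $z_j(s)=k_j(1-s/t)^2\sin(js)/j$ and $\zeta_j=z_j''+j^2z_j$. The pair $(z_j,z_j')$ moves from $(0,k_j)$ at time $0$ to $(0,0)$ at time $t$, and $|\zeta_j(s)|\le4|k_j|/t$. Thus $\zeta=\sum_j\zeta_je_j$ satisfies $e^{tA}Bk=-I_t\zeta$ and $|\zeta|_{L^2(0,t;\Xi)}\le4t^{-1/2}|k|$. So \eqref{eq:power} holds with $\gamma=1/2$.

Theorem \ref{thm:main} therefore applies for all $\lambda>0$, all bounded Borel costs, and all Hamiltonians satisfying Hypothesis \ref{hyp:F} that grow at most like $|p|^2\log|p|$. This includes indefinite quadratic forms in $p$.

\subsection{Stochastic Heat Equation Controlled at the Boundary}

Consider first
\[
\partial_ty=\partial_{\xi\xi}y+\dot W,\qquad-\partial_\xi y(t,0)=u(t),\qquad\partial_\xi y(t,\pi)=0 .
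\]
Here $H=\Xi=L^2(0,\pi)$, $A$ is the Neumann Laplacian, $G=\cP=I$, $K=\bR$, and $Bu=u\delta_0$, with $\delta_0$ the Dirac mass at $0$. The space $\Hbar$ is the completion of $H$ under $|(I-A)^{-\eta}x|$, where $\eta\in(1/4,1/2)$. Hypothesis \ref{hyp:lifting} holds with this $\eta$, and every bounded Borel function on $\Hbar$ is liftable. The structure condition fails. In the cosine basis,
\[
|Q_t^{-1/2}\overline{e^{tA}}\delta_0|^2=\frac1{\pi t}+\frac2\pi\sum_{j\ge1}\frac{2j^2}{e^{2j^2t}-1}\le\frac1{\pi t}\Big(1+\sqrt{\frac\pi t}\Big),
\]
so \eqref{eq:power} holds with $\gamma=3/4$. Under Hypothesis \ref{hyp:F}, equation \eqref{eq:HJB} is thus well posed for all $\lambda>0$ and all bounded Borel costs when $F$ grows at most like $|p|^{4/3}(\log|p|)^{1/3}$. This covers boundary games as in (a), and unconstrained boundary controls with cost $|u|^\varrho$, $\varrho\ge4$.

Finally, consider the Dirichlet boundary control problem of \cite[Section 5.2]{BoFu26}, with $G=(-A)^{-\beta}$ and $Q_t$ of finite trace. Assume that $\cP$ is the orthogonal projection onto the span of finitely many eigenfunctions of $A$. It extends to $\overline\cP\in\cL(\Hbar,H)$ and commutes with the semigroup, so Hypothesis \ref{hyp:lifting} holds with $\eta=0$. The function $\zeta(s)=t^{-1}G^{-1}e^{sA}\overline\cP Bk$ satisfies $\Upsilon I_t\zeta=\Upsilon\overline{e^{tA}}Bk$ and $|\zeta|_{L^2(0,t;\Xi)}\le Ct^{-1/2}|k|$. Hence \eqref{eq:power} holds with $\gamma=1/2$. For bounded Borel costs depending on these modes, Theorem \ref{thm:main} then covers unconstrained Dirichlet controls with quadratic cost, for every $\lambda>0$.

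\end{document}
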